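\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{importedtheorem}[theorem]{Imported Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\RD}{RD}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\mA}{\bm{A}}
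\newcommand{\mB}{\bm{B}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\hG}{\widehat{\bm{G}}}

\title{A sharp bound on the rank distance between a\\ Wishart matrix and a shifted GOE matrix.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we couple an $n\times n$ Wishart matrix with $k$ degrees of freedom to a shifted and scaled GOE matrix so that their difference has the smallest possible rank.
For all $k\ge n$, the optimal expected rank is of order $\sqrt{n^3/k}$.
When $n$ and $k/n$ are large, a positive even rank is attainable with exponentially small failure probability if it exceeds $\frac{2}{3\pi}\sqrt{n^3/k}$ by a fixed factor, while the failure probability is bounded away from zero if it falls short by a fixed factor.
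In particular, the threshold for rank two is $k\sim n^3/(9\pi^2)$.
The proof is a maximum principle for two Dyson Brownian motions whose particles share their noise whenever they meet.
\end{abstract}

\section{Introduction}
In this note, we ask how large the rank of a perturbation must be if it is to turn a GOE matrix into a Wishart matrix.
Rank zero is well understood.
Bubeck, Ding, Eldan, and R\'acz \cite{BDER} and Jiang and Li \cite{JL} located the transition in total variation at $k\asymp n^3$, and R\'acz and Richey \cite{RR} computed the limiting distance in the critical window.
Meyer \cite{Meyer} recently proved the non-asymptotic bound $\cO(\sqrt{n^3/k})$.
As a bound on a probability, this says nothing once $k<n^3$.
We show that $\sqrt{n^3/k}$ is also the order of an expected rank, and that in this form the estimate is tight all the way down to $k=n$.
We need two definitions.

\begin{definition}[The two ensembles]
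Throughout, $\mG\in\bbR^{n\times n}$ is a GOE matrix: it is symmetric, with independent $\mathcal N(0,2)$ entries on the diagonal and $\mathcal N(0,1)$ entries above it.
We put $\hG=\sqrt k\,\mG+k\mI$.
The Wishart matrix is $\mW=\mH\mH^\top$, where $\mH\in\bbR^{n\times k}$ has iid standard normal entries.
\end{definition}

\begin{definition}[Rank distances]
For random $n\times n$ matrices $\mA,\mB$ and an integer $r\ge0$, let
\[
\RD(\mA,\mB)=\inf\E[\rank(\mA-\mB)]
\qquad\text{and}\qquad
\TV_r(\mA,\mB)=\inf\Pr[\rank(\mA-\mB)>r],
\]
where the infima run over all couplings of $\mA$ and $\mB$.
\end{definition}

The perturbation $\mA-\mB$ is allowed to depend on $\mB$.
Note that $\TV_0$ is the total variation distance and that $\TV_0\le\RD$.
So our first result contains the bound of \cite{Meyer}.

\begin{theorem}\label{thm:order}
For all $k\ge n\ge1$,
\[
\RD(\mW,\hG)\asymp\sqrt{\frac{n^3}{k}}.
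\]
Moreover, there are universal constants $C,c>0$ such that $\TV_r(\mW,\hG)\le4\exp(-c(r^2k)^{1/3})$ whenever $r\ge\max\{2,C\sqrt{n^3/k}\}$.
\end{theorem}

Our second result finds the exact constant, even when the rank stays bounded.

\begin{theorem}\label{thm:sharp}
For every $\delta\in(0,1)$ there are $C_\delta,c_\delta>0$ such that the following holds.
Let $n\ge C_\delta$ and $k\ge C_\delta n$, let $r\ge1$ be an integer, and put
\[
r_*=\frac{2}{3\pi}\sqrt{\frac{n^3}{k}}.
\]
\begin{enumerate}
\item[(a)] If $r$ is even and $r\ge(1+\delta)r_*$, then $\TV_r(\mW,\hG)\le e^{-c_\delta n}$.
\item[(b)] If $r\le(1-\delta)r_*$, then $\TV_r(\mW,\hG)\ge1-e^{-c_\delta n^3/k}$.
\end{enumerate}
\end{theorem}

Since $r\TV_r\le\RD\le r+n\TV_r$, it follows that $\RD(\mW,\hG)/r_*\to1$ when $k/n\to\infty$ and $k/n^3\to0$.
In the critical window $k/n^3\to\kappa\in(0,\infty)$, R\'acz and Richey showed that $\TV_0$ tends to $\operatorname{erf}(1/\sqrt{48\kappa})$, which is positive for every $\kappa$.
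Positive even ranks behave differently.
For each fixed $m\ge1$, the distance $\TV_{2m}$ is exponentially small if $\kappa>(3\pi m)^{-2}$, and it is bounded away from zero if $\kappa<(3\pi m)^{-2}$.
For example, if $k\sim n^3/88$ and $n$ is large, then the total variation distance exceeds $0.94$.
Yet there is a coupling with random vectors $a,b$ in which
\[
\mW=\hG+aa^\top-bb^\top\qquad\text{with probability at least }1-e^{-cn}.
\]
For odd $r$ we can only apply part (a) to $r-1$.
We do not determine the threshold for a fixed odd rank.

We are not aware of earlier work on this question.
For $k\ll n^3$, Ch\'etelat and Wells \cite{CW} approximate $\mW$ by non-Gaussian laws, and Brennan, Bresler, and Huang \cite{BBH} compare fixed subsets of the entries of $\mW$ and $\hG$.
Hirst \cite{Hirst} studies a coupling problem of a similar kind for random graphs in edit distance.
The relation between rank and eigenvalue counting functions is classical; see Thompson \cite{Thompson}.
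With it, one can guess the value of $r_*$ by comparing the Marchenko--Pastur and semicircle laws, and one can get upper bounds from eigenvalue rigidity.
However, the counting function of a GOE matrix deviates from the semicircle prediction by order $\log n$ \cite{BLZ}, so that route cannot reach smaller ranks.
Our results have no such additive loss, because we couple the two spectra so that their fluctuations cancel.

The method borrows several ideas.
Proving an ordering by running two Markov processes together goes back to Holley \cite{Holley}.
One-sided comparison principles for Dyson Brownian motion and its counting function appear in \cite[Sec.~4.3]{AGZ} and \cite{BDLL}, and \cite{BEYY} compares two Dyson Brownian motions driven by the same noise.
It is also known that Chebyshev polynomials diagonalize the fluctuations \cite{Johansson,CD}.
What we add is a way to maintain an upper and a lower comparison in a single coupling, and a way to use the macroscopic shape of the spectra to enforce both at the optimal level.

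\section{Preliminaries}
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants, and $\cO_N(\cdot)$ hides a constant depending on $N$.
We always assume $k\ge n$, and we abbreviate
\[
\eps=\sqrt{n/k}\le1,\qquad\tau=n\eps=\sqrt{n^3/k}.
\]

\subsection{Rank and Counting Functions}
For an open interval $J$, let $\cD_J=\{x\in J^n:x_1<\dots<x_n\}$.
For $x,y\in\cD_\bbR$, define
\[
u_{x,y}(v)=\#\{i:x_i\le v\}-\#\{i:y_i\le v\}
\qquad\text{and}\qquad
d(x,y)=\max_{v\in\bbR}|u_{x,y}(v)|.
\]
For every locally Lipschitz $f$,
\begin{equation}\label{eq:parts}
\sum_if(y_i)-\sum_if(x_i)=\int f'(v)\,u_{x,y}(v)\,dv.
\end{equation}
For an integer $m\ge0$, we have
\begin{equation}\label{eq:interlace}
d(x,y)\le m\quad\iff\quad y_i\le x_{i+m}\ \text{ and }\ x_i\le y_{i+m}\ \text{ for all }i\le n-m.
\end{equation}
In particular, $d$ is a lower semicontinuous metric, bounded by $n$.
The next two lemmas are forms of the classical interlacing theorem and its converse \cite{Thompson}.

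\begin{lemma}[Low rank perturbations barely move traces]\label{lem:trace}
Let $f$ be Lipschitz with $\int(f')_+\le1$ and $\int(f')_-\le1$.
Then $|\tr f(\mA)-\tr f(\mB)|\le\rank(\mA-\mB)$ for all symmetric $\mA$ and $\mB$.
\end{lemma}
\begin{proof}
By the triangle inequality, it suffices to treat $\mA=\mB+ww^\top$.
The two spectra then interlace, so the difference of their counting functions takes values in $\{0,1\}$.
Apply \eqref{eq:parts}, which remains valid for repeated eigenvalues.
\end{proof}

\begin{lemma}[Close spectra come from close matrices]\label{lem:lift}
Let $\mA,\mB$ be orthogonally invariant random symmetric matrices with simple spectra $x,y$.
Every coupling of $x$ and $y$ extends to a coupling of $\mA$ and $\mB$ in which $\mB-\mA$ is a difference of two psd matrices, each of rank at most $d(x,y)$.
\end{lemma}
\begin{proof}
Suppose first that $a,b\in\cD_\bbR$ satisfy $a_1\le b_1\le a_2\le\dots\le b_n$.
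Define $w$ by
\[
w_i^2=\frac{\prod_l(b_l-a_i)}{\prod_{l\ne i}(a_l-a_i)}\ge0.
\]
Evaluating the characteristic polynomial at each $a_i$ shows that $\diag(a)+ww^\top$ has spectrum $b$.

Now let $m=d(x,y)$, $z_i=\max\{x_i,y_i\}$, and $z^{(j)}_i=\min\{z_i,x_{i+j}\}$, where $x_l=\infty$ for $l>n$.
Then $z^{(0)}=x$, $z^{(m)}=z$, and $z^{(j)}_i\le z^{(j+1)}_i\le z^{(j)}_{i+1}$.
So $\diag(x)+\mP$ has spectrum $z$ for some psd $\mP$ of rank at most $m$.
In the same way, $\diag(y)+\mP'$ has spectrum $z$ for some psd $\mP'$ of rank at most $m$.
Hence there is an orthogonal $\mQ$ with
\[
\mQ\diag(y)\mQ^\top-\diag(x)=\mP-\mQ\mP'\mQ^\top.
\]
All of these choices can be made measurably.
Conjugating this identity by an independent Haar orthogonal matrix gives the coupling.
\end{proof}

\begin{importedtheorem}[Kantorovich--Rubinstein duality, {\cite[Thm.~1.14]{Villani}}]\label{imp:kr}
Let $d$ be a bounded lower semicontinuous metric on a Polish space.
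Then the infimum of $\E[d(x,y)]$ over couplings of $x$ and $y$ equals the supremum of $\E[F(y)]-\E[F(x)]$ over measurable $F$ that are $1$-Lipschitz for $d$.
\end{importedtheorem}

\subsection{Random Matrices}
Let $p$ and $q$ be the pdfs on $\cD_\bbR$ of the spectra of $(\hG-k\mI)/\sqrt{nk}$ and $(\mW-k\mI)/\sqrt{nk}$, respectively.
Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$, and let $\rho(v)=\frac1{2\pi}\sqrt{(4-v^2)_+}$ be the semicircle density.

\begin{fact}[Eigenvalue pdfs]
We have
\[
p(x)\propto\Delta(x)\prod_ie^{-nx_i^2/4}
\qquad\text{and}\qquad
q(y)\propto\Delta(y)\prod_i(1+\eps y_i)^{(k-n-1)/2}e^{-k\eps y_i/2}\,\mathbf 1_{[1+\eps y_i>0]}.
\]
\end{fact}
Differentiating, we find that wherever $q>0$,
\begin{equation}\label{eq:force}
\partial_i\log\frac{q(y)}{p(y)}=g(y_i),\qquad\text{where}\qquad g(v)=\frac\tau2\cdot\frac{v^2-1-1/n}{1+\eps v}.
\end{equation}
In particular, $|g|\le\tau L^2$ on $[-L,L]$ if $2\le L\le1/(2\eps)$.

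\begin{importedtheorem}[Extreme eigenvalues, {\cite[Thms.~II.11 and II.13]{DS}}]\label{imp:tails}
Let $x\sim p$, $y\sim q$, and $a\ge1$.
Then
\[
\Pr\big[\|x\|_\infty\ge2a\big]\le2e^{-n(a-1)^2}
\qquad\text{and}\qquad
\Pr\big[\|y\|_\infty\ge2a+\eps a^2\big]\le2e^{-n(a-1)^2/2}.
\]
\end{importedtheorem}
Write $\cE_L=\{x:\|x\|_\infty\ge L\}$.
It follows that, for universal constants $L_0\ge2$ and $c>0$ and all $L\ge L_0$,
\begin{equation}\label{eq:tails}
p(\cE_L)+q(\cE_L)\le4\exp\big(-cn\min\{L^2,L/\eps\}\big)\le4e^{-cnL}.
\end{equation}

We also need a Hellinger version of the bound in \cite{Meyer}.
As in that paper, we go through the KL divergence, but we take it in the opposite order.

\begin{lemma}[Hellinger bound]\label{lem:hellinger}
Let $\tau_0=\min\{\tau,1\}$.
Then, for every measurable $R$,
\[
\int|R|\,|q-p|\lesssim\tau_0\Big(\int R^2\,(p+q)\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, it suffices to show that $\int(\sqrt q-\sqrt p)^2\lesssim\tau_0^2$.
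This integral is at most $\min\{2,\KL(\mW\|\hG)\}$.
So we may assume $k\ge10n$, and we must show that $\KL(\mW\|\hG)\lesssim\tau^2$.

The GOE is the standard Gaussian for the inner product $\frac12\tr(\mA\mB)$.
Let $a=k-n-1$.
For this inner product, the gradient of the log-density of $(\mW-k\mI)/\sqrt k$ relative to the GOE is
\[
\bm\Gamma=\sqrt k\,\big((a\mW^{-1}-\mI)+(\mW/k-\mI)\big).
\]
We use the standard moments $\E[\mW]=k\mI$ and $\E[\mW^2]=k(k+n+1)\mI$, together with the inverse moments $\E[\mW^{-1}]=\mI/a$ and $\E[\mW^{-2}]=\frac{k-1}{(a+1)a(a-2)}\mI$ from \cite{vonRosen}.
The Gaussian log-Sobolev inequality gives
\[
\KL(\mW\|\hG)\le\frac14\E[\tr\bm\Gamma^2]
=\frac{nk}4\left(\frac{a(n+1)+2}{(a+1)(a-2)}-\frac{n+1}k\right)\lesssim\frac{n^3}k.\qedhere
\]
\end{proof}

\subsection{Dyson Brownian Motion}
Let $\mu\propto\Delta e^{-U}$ be a pdf on $\cD_J$, with $U$ smooth.
The \emph{Dyson process} of $\mu$ is the solution of
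\begin{equation}\label{eq:dbm}
dx_i=\sqrt{\frac2n}\,dB_i+\frac1n\Big(\sum_{l\ne i}\frac1{x_i-x_l}-\partial_iU(x)\Big)dt,
\end{equation}
whose drift is $\frac1n\nabla\log\mu$.
We call it \emph{non-explosive} if, from every starting point, it stays in $\cD_J$ for all time.
By Girsanov's theorem, adding a smooth function with bounded gradient to $U$ preserves non-explosion.
The following combines the ergodic theorem for elliptic diffusions with the Bakry--\'Emery criterion.

\begin{importedtheorem}[Convergence to equilibrium, see {\cite{BGL} and \cite[Ch.~13]{EY}}]\label{imp:mixing}
Suppose that the Dyson process of $\mu$ is non-explosive.
Then $\mu$ is invariant, and the law $\mu_t$ at time $t$ converges to $\mu$ for every initial law $\mu_0$.
If also $\nabla^2U\succeq\lambda n\mI$ with $\lambda>0$, and $\mu_0$ has a smooth positive pdf, then
\[
\KL(\mu_t\|\mu)\le e^{-2\lambda t}\,\KL(\mu_0\|\mu)\le\frac{e^{-2\lambda t}}{2\lambda n}\int\Big\|\nabla\log\frac{\mu_0}\mu\Big\|_2^2\,\mu_0.
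\]
\end{importedtheorem}

The Dyson process of $p$ is non-explosive.
Started from $p$, it is the spectrum of the stationary process $\mX_t=e^{-t/2}(\mG+\mB_{e^t-1})/\sqrt n$, where $\mB$ is an independent matrix Brownian motion such that $\mB_1$ is a GOE matrix \cite[Sec.~4.3]{AGZ}.

\begin{lemma}[The stationary process stays semicircular]\label{lem:stationary}
Fix $N\ge1$ and $\alpha>0$, and let $x(t)$ be the stationary Dyson process of $p$.
There are $C,c>0$, depending on $N$ and $\alpha$, such that for $n\ge C$, with probability at least $1-e^{-cn}$,
\[
\|x(t)\|_\infty\le\frac52
\quad\text{and}\quad
\Big|\frac1n\sum_ix_i(t)^j-\int v^j\rho(v)\,dv\Big|\le\alpha
\qquad\text{for all }t\le n\text{ and }j\le N.
\]
\end{lemma}
\begin{proof}
At a fixed time, these bounds hold with $9/4$ and $\alpha/2$ in place of $5/2$ and $\alpha$, except with exponentially small probability.
This follows from Imported Theorem~\ref{imp:tails}, the semicircle law, and Gaussian concentration, applied to bounded Lipschitz functions that agree with $v^j$ on $[-3,3]$.
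For $h\le1$, L\'evy's maximal inequality and Imported Theorem~\ref{imp:tails} give $\sup_{t\le h}\|\mX_t-\mX_0\|_2\lesssim\sqrt h$, except with probability $\cO(e^{-n})$.
Choose $h$ small in terms of $N$ and $\alpha$, use Weyl's inequality, and take a union bound over $\lceil n/h\rceil$ time intervals.
\end{proof}

\section{The proof}
By Lemma~\ref{lem:lift}, the upper bounds only require us to couple spectra.
We build two couplings.
The first one never fails, and it applies to general perturbations of $p$, but it loses a constant factor.

\begin{theorem}[Coupling under bounded forces]\label{thm:box}
Let $L>0$ and let $m\ge1$ be an integer.
Let $\psi_0,\psi_1$ be smooth functions on $[-L,L]^n$ whose first partial derivatives are all bounded in absolute value by some $K<m/L$.
Then the laws on $\cD_{(-L,L)}$ with pdfs proportional to $pe^{\psi_0}$ and $pe^{\psi_1}$ have a coupling $(x,y)$ with $d(x,y)\le m$ almost surely.
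\end{theorem}

The second one is sharp.
It involves the profile
\[
\xi(v)=\tfrac13(v^2-1)\rho(v),\qquad\text{which satisfies}\qquad\xi(2\cos\theta)=\frac{\sin3\theta}{3\pi}\quad\text{for }\theta\in[0,\pi].
\]

\begin{theorem}[Coupling along the profile]\label{thm:profile}
Fix $\delta,\eta\in(0,1]$ and a continuous function $\varphi$ on $[-3,3]$.
There are $C,c>0$, depending only on these, such that the following holds.
If $n\ge C$, $k\ge Cn$, and $m\ge(1+\delta)\tau/(3\pi)$ is an integer, then $x\sim p$ and $y\sim q$ can be coupled so that, with probability at least $1-e^{-cn}$,
\[
d(x,y)\le m\qquad\text{and}\qquad\Big|\int_{-3}^3\varphi\,(u_{x,y}-\tau\xi)\Big|\le\eta m.
\]
\end{theorem}

We first deduce the main results from these two statements.
The couplings are then constructed in Sections~\ref{sec:dynamics} to~\ref{sec:profile}.

\subsection{Proof of Theorem~\ref{thm:order}}
\paragraph{The bound on $\TV_r$.}
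We may assume $r<n$.
Let $m=\lfloor r/2\rfloor\ge r/3$ and $L=(m/(8\tau))^{1/3}$.
If $C$ is large enough, then $L\ge L_0$.
Also $(\eps L)^3=m\eps^2/(8n)\le1/8$.
So $|g|\le\tau L^2<m/L$ on $[-L,L]$.
By \eqref{eq:force} and Theorem~\ref{thm:box}, the laws $p$ and $q$, each conditioned on the complement of $\cE_L$, have a coupling with $d(x,y)\le m$.
Removing the conditioning costs at most $p(\cE_L)+q(\cE_L)$.
By Lemma~\ref{lem:lift} and \eqref{eq:tails}, we get $\TV_r(\mW,\hG)\le4e^{-cnL^2}$, where $nL^2=\frac14(m^2k)^{1/3}$.

\paragraph{The upper bound on $\RD$.}
Let $L=L_0$.
If $\eps L>1/2$, then $\RD\le n\lesssim\tau$, so assume $\eps L\le1/2$.
By Lemma~\ref{lem:lift} and Imported Theorem~\ref{imp:kr}, it suffices to show that $\int F\,(q-p)\lesssim\tau$ for every $F$ that is $1$-Lipschitz for $d$.
We may assume $0\le F\le n$.

When $\tau$ is small, we can afford to move only a small part of the mass.
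So, with $\tau_0=\min\{\tau,1\}$, we write $q-p=q_+-q_-$, where
\[
q_\pm=\frac12\Big(\sqrt{\tau_0^2p^2+(q-p)^2}\pm(q-p)\Big)=\frac{\tau_0}2\,p\,e^{\pm\psi}
\qquad\text{and}\qquad
\psi=\arsinh\Big(\frac{q/p-1}{\tau_0}\Big).
\]
Since $0\le q_\pm\le\tau_0p+|q-p|$, Lemma~\ref{lem:hellinger} and \eqref{eq:tails} give
\[
\int q_+=\int q_-\lesssim\tau_0\qquad\text{and}\qquad\int_{\cE_L}q_\pm\lesssim\frac{\tau_0}n.
\]
Hence the masses $M_\pm$ of $q_\pm$ on $\cD_{(-L,L)}$ satisfy $M_\pm\lesssim\tau_0$ and $|M_+-M_-|\lesssim\tau_0/n$.
The ratio $\ell=q/p$ extends smoothly to $[-L,L]^n$, and there
\[
|\partial_i\psi(x)|=\frac{\ell(x)\,|g(x_i)|}{\sqrt{\tau_0^2+(\ell(x)-1)^2}}\le\Big(1+\frac1{\tau_0}\Big)\tau L^2\lesssim\frac\tau{\tau_0}.
\]
As $\tau/\tau_0\ge1$, Theorem~\ref{thm:box} applies to $-\psi$ and $\psi$ with an integer $m\lesssim\tau/\tau_0$.
So the means $F_\pm$ of $F$ under the normalized restrictions of $q_\pm$ to $\cD_{(-L,L)}$ differ by at most $m$.
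We conclude that
\[
\int F\,(q-p)\le M_+(F_+-F_-)+n|M_+-M_-|+n\int_{\cE_L}q_+\lesssim\tau_0m+\tau_0\lesssim\tau.
\]

\paragraph{The lower bound on $\RD$.}
Let $x\sim p$ and $y\sim q$.
By symmetry, $\E[\sum_ix_i^3]=0$.
The matrix $\mW-k\mI$ is a sum of $k$ independent copies of the centered matrix $hh^\top-\mI$, where $h\sim\mathcal N(0,\mI)$.
Therefore
\[
\E\Big[\sum_iy_i^3\Big]=\frac{k\E[\tr(hh^\top-\mI)^3]}{(nk)^{3/2}}=\frac{k(n^3+3n^2+4n)}{(nk)^{3/2}}\ge\tau.
\]
Let $f(v)$ be $v^3$ clipped to $[-L^3,L^3]$, and let $R(x)=\sum_i(x_i^3-f(x_i))$.
Then $|R(x)|\le n\|x\|_\infty^3\mathbf 1_{\cE_L}(x)$.
By \eqref{eq:tails}, $\int R^2(p+q)\to0$ as $L\to\infty$, uniformly in $k\ge n\ge1$.
So Lemma~\ref{lem:hellinger} gives $|\int R\,(q-p)|\le\tau/2$ for some universal constant $L$.
Applying Lemma~\ref{lem:trace} to $f/(2L^3)$, we find that every coupling satisfies
\[
2L^3\,\E[\rank(\mW-\hG)]\ge\E\Big[\sum_if(y_i)\Big]-\E\Big[\sum_if(x_i)\Big]\ge\frac\tau2.
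\]
This completes the proof.

\subsection{Proof of Theorem~\ref{thm:sharp}}
Part (a) follows from Theorem~\ref{thm:profile} with $m=r/2$ and Lemma~\ref{lem:lift}.

In part (b) we have $\tau\ge r_*\ge1$.
The profile $\xi$ equals $1/(3\pi)$ at $\sqrt3$ and $-1/(3\pi)$ at $0$.
Choose $f$ so that $f'$ is a smooth pdf concentrated near $\sqrt3$ minus a smooth pdf concentrated near $0$.
We can arrange that $f$ depends only on $\delta$, that $f'$ is supported in $[-2,2]$, and that $\tau\int f'\xi\ge(1-\delta/4)r_*$.
Let
\[
Z=\sum_if(y_i)-\sum_if(x_i),
\]
where $x\sim p$ and $y\sim q$ are the normalized spectra of $\hG$ and $\mW$.
By Lemma~\ref{lem:trace}, $|Z|\le\rank(\mW-\hG)\le n$ in every coupling.

The mean of $Z$ does not depend on the coupling.
We compute it using Theorem~\ref{thm:profile}, with $\varphi=f'$, with $m=\lceil\tau\rceil\le2\tau$, and with $\eta$ small in terms of $\delta$.
By \eqref{eq:parts}, for large enough $n$,
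\[
\E[Z]\ge(1-\delta/2)r_*-2ne^{-cn}\ge r+\delta r_*/3.
\]

Each of the two sums in $Z$ is an $\cO_\delta(1)$-Lipschitz function of standard Gaussians.
Indeed, the gradient of $\sum_if(x_i)$ in $\mG$ has squared Frobenius norm $\frac1n\sum_if'(x_i)^2$.
The gradient of $\sum_if(y_i)$ in $\mH$ has squared Frobenius norm $\frac4n\sum_if'(y_i)^2(1+\eps y_i)\le12\|f'\|_\infty^2$.
So, in every coupling, $Z$ has variance $\cO_\delta(1)$.
Cantelli's inequality for $Z$, and Gaussian concentration for each sum, now give
\[
\Pr[\rank(\mW-\hG)\le r]\le\Pr\big[Z\le\E[Z]-\delta r_*/3\big]\le\min\Big\{\frac1{1+c'\tau^2},\,2e^{-c'\tau^2}\Big\}\le e^{-c_\delta\tau^2},
\]
where $c',c_\delta>0$ depend only on $\delta$.
This completes the proof.

\subsection{Coupling two Dyson processes}\label{sec:dynamics}
To preserve the inequality $y_i\le x_{i+m}$, one would drive $y_i$ by the same noise as $x_{i+m}$.
To preserve $x_{i-m}\le y_i$, one would drive it by the same noise as $x_{i-m}$.
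We need both inequalities, so we let the pairing of the noises depend on the current positions.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $\Delta e^{-U_0}$ and $\Delta e^{-U_1}$ be pdfs on $\cD_J$ with non-explosive Dyson processes $x(t)$ and $y(t)$, started from a common random point.
Fix an integer $m\ge1$, and write $u_t=u_{x(t),y(t)}$.
There is a coupling of the two processes, with a stopping time $\zeta\in(0,\infty]$, such that almost surely:
\begin{enumerate}
\item[(i)] $|u_t|\le m$ for all finite $t\le\zeta$.
\item[(ii)] If $\zeta<\infty$, then at time $\zeta$ there are indices $i,j$ with $y_i=x_j=:s$ and a choice of sign such that
\begin{equation}\label{eq:barrier}
|\partial_iU_1(y)-\partial_jU_0(x)|\ge\int_\bbR\frac{m\pm u_\zeta(v)}{(v-s)^2}\,dv.
\end{equation}
\item[(iii)] Let $f$ be smooth. While $t\le\zeta$ and all particles lie in $[-3,3]$, the quadratic variation of $\sum_if(y_i)-\sum_if(x_i)$ grows at rate $\lesssim\frac mn\max_{[-3,3]}|f''|^2$.
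\end{enumerate}
\end{lemma}
\begin{proof}
For each permutation $\omega$ of $\{1,\dots,n\}$, consider the open set
\[
\cU_\omega=\Big\{(x,y)\in\cD_J^2:\ y_i\ne x_j\text{ whenever }j\ne\omega(i),\quad\sum_i|y_i-x_{\omega(i)}|<1+\int|u_{x,y}|\Big\}.
\]
These sets cover $\cD_J^2$.
To see this, match the coordinates that $x$ and $y$ have in common, and match the remaining ones in increasing order.
Deleting common coordinates does not change $u_{x,y}$, and the increasing matching has total length $\int|u_{x,y}|$.
By normalizing a smooth partition of unity, we get smooth functions $\sigma_\omega$ on $\cD_J^2$ with $\sum_\omega\sigma_\omega^2=1$, such that $\sigma_\omega$ vanishes on a neighborhood of every point outside $\cU_\omega$.

Take independent $n$-dimensional Brownian motions $B^\omega$.
Drive the two copies of \eqref{eq:dbm} by
\[
dB^x_i=\sum_\omega\sigma_\omega(x,y)\,dB^\omega_i
\qquad\text{and}\qquad
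dB^y_i=\sum_\omega\sigma_\omega(x,y)\,dB^\omega_{\omega(i)}.
\]
The joint equation has smooth coefficients, so it has a solution until it leaves $\cD_J^2$.
By L\'evy's characterization, each of $B^x$ and $B^y$ is a standard Brownian motion up to that time.
So $x$ and $y$ are the two Dyson processes, and the exit time is infinite.

All inequalities in \eqref{eq:interlace} are strict at time $0$.
Let $\zeta$ be the first time at which one of them is an equality.
This gives (i).
The rate in (iii) equals
\[
\frac2n\sum_\omega\sigma_\omega^2\sum_i\big(f'(y_i)-f'(x_{\omega(i)})\big)^2.
\]
Whenever $\sigma_\omega\neq0$, we have $\sum_i(y_i-x_{\omega(i)})^2\le6(1+6m)$.
This gives (iii).

For (ii), suppose that $y_i=x_j=s$ at time $\zeta$, where $j=i+m$.
Every $\sigma_\omega$ with $\omega(i)\ne j$ vanishes near $(x(\zeta),y(\zeta))$.
So the quadratic variation of $B^y_i-B^x_j$ is constant on a time interval around $\zeta$.
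Almost surely, a continuous local martingale is constant on every interval on which its quadratic variation is constant \cite[Prop.~IV.1.13]{RY}.
Hence $y_i-x_j$ is continuously differentiable near $\zeta$.
It is negative before $\zeta$, so its derivative at $\zeta$ is non-negative:
\[
\sum_{l\ne i}\frac1{s-y_l}-\sum_{l\ne j}\frac1{s-x_l}-\partial_iU_1(y)+\partial_jU_0(x)\ge0.
\]
The bounded step function $m-u_\zeta$ vanishes near $s$, and its derivative is $\sum_{l\ne i}\delta_{y_l}-\sum_{l\ne j}\delta_{x_l}$.
Integrating by parts,
\[
\sum_{l\ne i}\frac1{s-y_l}-\sum_{l\ne j}\frac1{s-x_l}=-\int_\bbR\frac{m-u_\zeta(v)}{(v-s)^2}\,dv.
\]
This proves \eqref{eq:barrier} with the minus sign.
In the remaining case $i=j+m$, exchanging $x$ and $y$ proves it with the plus sign.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:box}}
We keep the particles inside $J=(-L,L)$ with a soft wall.
For $\gamma>0$, let
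\[
V(v)=\frac{nv^2}4+\frac\gamma{L^2-v^2}
\qquad\text{and}\qquad
U_a(x)=\sum_iV(x_i)-\psi_a(x)+\mathrm{const},\quad a\in\{0,1\}.
\]
We first check non-explosion.
Since $\nabla\psi_a$ is bounded, we may take $\psi_a=0$ for this purpose.
The function $E(x)=\sum_iV(x_i)-\log\Delta(x)$ tends to infinity at the boundary of $\cD_J$.
We use the identity $\sum_i(\sum_{l\ne i}(x_i-x_l)^{-1})^2=\sum_{i\ne l}(x_i-x_l)^{-2}$.
It shows that $n$ times the drift of $E(x(t))$ is
\[
\sum_i\big(\partial_i^2E-(\partial_iE)^2\big)=\sum_i\big(V''(x_i)-V'(x_i)^2\big)+2\sum_{i<l}\frac{V'(x_i)-V'(x_l)}{x_i-x_l}.
\]
With $h=L-\|x\|_\infty$, this is at most $C(1+h^{-3})-ch^{-4}$, for constants depending on $n,L,\gamma$.
So the drift is bounded above, and $E$ is a Lyapunov function that rules out explosion.

Now apply Lemma~\ref{lem:max}, and suppose that $\zeta<\infty$.
The terms $V'(s)$ cancel on the left side of \eqref{eq:barrier}, so that side is at most $2K$.
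On the right side, the integrand is non-negative and $u_\zeta$ vanishes outside $J$.
So the right side is at least
\[
m\Big(\frac1{L-s}+\frac1{L+s}\Big)\ge\frac{2m}L>2K.
\]
This is a contradiction.
Hence $d(x(t),y(t))\le m$ for all $t$.

The joint laws live on the compact set $[-L,L]^{2n}$, and the inequalities in \eqref{eq:interlace} define a closed set.
By Imported Theorem~\ref{imp:mixing}, a subsequential limit as $t\to\infty$ is a coupling of $\Delta e^{-U_0}$ and $\Delta e^{-U_1}$ with $d(x,y)\le m$.
As $\gamma\to0$, these two laws converge to those in the statement.
Taking one more subsequential limit completes the proof.

\subsection{Proof of Theorem~\ref{thm:profile}}\label{sec:profile}
The last proof discarded the part of the integral \eqref{eq:barrier} that lies inside the spectrum.
That part is large if the local averages of $u_\zeta$ stay away from $\pm m$.
We will show that these averages follow the deterministic profile
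\[
u^*_t=(1-e^{-3t/2})\,\tau\xi,\qquad\text{which satisfies}\qquad|u^*_t|\le\frac m{1+\delta}\le\Big(1-\frac\delta2\Big)m.
\]
We use an integer $N$ and a tolerance $\alpha>0$, which are chosen in Step~3 in terms of $\delta,\eta,\varphi$ only.
The constant $C$ is chosen last, so $\eps$ and $1/n$ may be assumed small in terms of $N$ and $\alpha$.
We call an event \emph{likely} if it fails with probability at most $e^{-cn}$, for some $c>0$ depending only on $\delta,\eta,\varphi$.

Let $\tilde g$ be $g$ times a fixed smooth cutoff that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$.
Then $|\tilde g|+|\tilde g'|\lesssim\tau$.
Since $\tau\le3\pi m$, we have $|\tilde g|\le Km$ for a universal constant $K$.
Let $\tilde q$ be the pdf on $\cD_\bbR$ with $\partial_i\log(\tilde q/p)(y)=\tilde g(y_i)$.
Its Dyson process is non-explosive because $\tilde g$ is bounded.
Let $x(t)$ and $y(t)$ be the Dyson processes of $p$ and $\tilde q$, started from $x(0)=y(0)\sim p$ and coupled as in Lemma~\ref{lem:max}.
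We run them until time $n$.

\paragraph{Step 1: The marginals.}
Let $z(t)$ be the Dyson process of $p$ that starts from $y(0)$ and is driven by $B^y$.
It is stationary.
The differences $w_i=y_i-z_i$ start at zero and solve
\[
\frac{dw_i}{dt}=-\frac1n\sum_{l\ne i}\frac{w_i-w_l}{(y_i-y_l)(z_i-z_l)}-\frac{w_i}2+\frac{\tilde g(y_i)}n.
\]
The denominators are positive.
Looking at the largest and the smallest $w_i$, we get $\|w(t)\|_\infty\le2\|\tilde g\|_\infty/n\lesssim\eps$ for all $t$.
So Lemma~\ref{lem:stationary}, applied to $x$ and $z$, shows that the following event $\cA$ is likely:
for all $t\le n$, all coordinates of $x(t)$ and $y(t)$ lie in $(-3,3)$, and the first $N+1$ moments of their empirical measures $\mu_x$ and $\mu_y$ are within $\alpha$ of those of $\rho$.

Next, $\tilde q=\Delta e^{-U}$ with $\nabla^2U\succeq(\frac n2-\|\tilde g'\|_\infty)\mI\succeq\frac n4\mI$.
Imported Theorem~\ref{imp:mixing} and Pinsker's inequality give $\TV(y(n),\tilde q)\lesssim\tau e^{-n/4}\le ne^{-n/4}$.
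Since $\cA$ is likely, it follows that $\tilde q(\cE_3)$ is exponentially small.
So is $q(\cE_3)$, by Imported Theorem~\ref{imp:tails} with $a=5/4$.
The pdfs $q$ and $\tilde q$ are proportional outside $\cE_3$, which gives $\TV(q,\tilde q)\le q(\cE_3)+\tilde q(\cE_3)$.
Therefore $y(n)$ can be coupled to a sample from $q$ so that the two are equal on a likely event.
As $x(n)\sim p$, it suffices to prove the theorem for the pair $(x(n),y(n))$.

\paragraph{Step 2: The first $N$ modes of $u_t$.}
Define polynomials $P_j$ and $f_j$ by
\[
P_j(2\cos\theta)=\frac{\sin(j+1)\theta}{\sin\theta}
\qquad\text{and}\qquad
f_j(2\cos\theta)=\frac2j\cos j\theta,
\]
with $P_{-1}=0$.
The polynomials $P_0,P_1,\dots$ are orthonormal for $\rho$.
We have $f_j'=P_{j-1}$ and $\xi=P_2\rho/3$.
Let $R_j(s,v)=(f_j'(s)-f_j'(v))/(s-v)$, which is a symmetric polynomial.
The recurrence $sP_{j-1}(s)=P_j(s)+P_{j-2}(s)$ gives $\int R_j(s,v)\rho(v)\,dv=P_{j-2}(s)$ by induction.
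Hence, for $j\ge1$,
\begin{equation}\label{eq:eigen}
\int R_j(s,v)\rho(v)\,dv-\frac s2f_j'(s)=\frac{P_{j-2}(s)-P_j(s)}2=-\frac j2f_j(s).
\end{equation}

For $1\le j\le N$, let $S_j(t)=\int P_{j-1}u_t=\int f_j\,d\nu$, where $\nu=n(\mu_y-\mu_x)$.
By It\^o's formula, $dS_j=D_j\,dt+dM_j$, where $M_j$ is a local martingale.
Writing $\bar\mu=(\mu_x+\mu_y)/2$, the drift is
\[
D_j=\int\Big(\int R_j(s,v)\,\bar\mu(dv)-\frac s2f_j'(s)\Big)\nu(ds)+\frac1{2n}\int f_j''\,d\nu+\int\tilde g\,P_{j-1}\,d\mu_y.
\]
Suppose that $\cA$ holds and $t\le\min\{\zeta,n\}$.
By \eqref{eq:parts}, every polynomial $Q$ satisfies $|\int Q\,d\nu|\le m\int_{-3}^3|Q'|$.
So replacing $\bar\mu$ by $\rho$ changes the first term by $\cO_N(\alpha m)$, and the second term is $\cO_N(m/n)$.
By \eqref{eq:force}, $\tilde g=\frac\tau2(P_2+\cO(\eps+1/n))$ on $[-3,3]$.
So the third term is $\frac\tau2\int P_2P_{j-1}\rho+\cO_N(\alpha m)$.
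With \eqref{eq:eigen}, this gives
\[
D_j=-\frac j2S_j+\frac\tau2\mathbf 1_{[j=3]}+\cO_N(\alpha m).
\]
The function $\int P_{j-1}u_t^*=\frac\tau3(1-e^{-3t/2})\mathbf 1_{[j=3]}$ solves the same linear equation without the error and the noise.
Both it and $S_j$ vanish at time $0$, so
\begin{equation}\label{eq:duhamel}
\int P_{j-1}(u_t-u_t^*)=\cO_N(\alpha m)+\int_0^te^{-j(t-t')/2}\,dM_j(t').
\end{equation}

Stop $M_j$ at $\zeta$, or earlier if a particle leaves $(-3,3)$.
By Lemma~\ref{lem:max}(iii), its quadratic variation grows at rate $\cO_N(m/n)$.
By the exponential martingale inequality, its oscillation on a given unit time interval exceeds $\alpha m$ with probability at most $2\exp(-c_N\alpha^2mn)$.
A union bound shows that the following event $\cB$ is likely: the stopped martingales satisfy
\[
|M_j(t)-M_j(t')|\le\alpha m\,(2+t-t')\qquad\text{for all }j\le N\text{ and }0\le t'\le t\le n.
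\]
After an integration by parts, the last term of \eqref{eq:duhamel} equals
\[
e^{-jt/2}\big(M_j(t)-M_j(0)\big)+\frac j2\int_0^te^{-j(t-t')/2}\big(M_j(t)-M_j(t')\big)\,dt'.
\]
We conclude that, on $\cA\cap\cB$,
\begin{equation}\label{eq:modes}
\int P_{j-1}(u_t-u_t^*)=\cO_N(\alpha m)\qquad\text{for all }1\le j\le N\text{ and }t\le\min\{\zeta,n\}.
\end{equation}

\paragraph{Step 3: The barrier is never reached.}
Let
\[
b=\frac{\pi\delta}{2(K+2)}\qquad\text{and}\qquad\kappa_s(v)=\frac1{(v-s)^2+b^2}.
\]
The family $\Phi=\{\kappa_s:|s|\le3\}\cup\{\varphi\}$ is compact in $C([-3,3])$.
So we can choose $N$ and a finite set of polynomials of degree less than $N$ that approximates every member of $\Phi$ to within $\eta/48$ on $[-3,3]$.
On $\cA$, for $t\le\min\{\zeta,n\}$, the function $u_t-u_t^*$ is supported in $[-3,3]$ and has $L^1$ norm at most $12m$.
Choosing $\alpha$ small enough in \eqref{eq:modes}, we obtain on $\cA\cap\cB$ that
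\begin{equation}\label{eq:weak}
\Big|\int\phi\,(u_t-u_t^*)\Big|\le\frac{\eta m}2\qquad\text{for all }\phi\in\Phi\text{ and }t\le\min\{\zeta,n\}.
\end{equation}

Suppose that $\cA\cap\cB$ holds and $\zeta\le n$.
The left side of \eqref{eq:barrier} equals $|\tilde g(s)|$, where $|s|<3$.
Since $m\pm u_\zeta\ge0$, we get
\[
Km\ge\int_\bbR(m\pm u_\zeta)\,\kappa_s\ge\int_\bbR(m\pm u_\zeta^*)\,\kappa_s-m\ge\frac{\delta m}2\cdot\frac\pi b-m=(K+1)m.
\]
This is impossible.
So $\zeta>n$ on the likely event $\cA\cap\cB$, and there $d(x(n),y(n))\le m$.
Finally, $|u_n^*-\tau\xi|\le me^{-3n/2}$.
Taking $\phi=\varphi$ and $t=n$ in \eqref{eq:weak} therefore gives $|\int_{-3}^3\varphi\,(u_n-\tau\xi)|\le\eta m$ for large $n$, which finishes the proof.

\end{document}
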